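# A Solve-Free Majorant for Global Hyperparameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters of a linear Gaussian inverse problem are commonly estimated by maximizing their marginal posterior. Each trial value requires a linear solve, which takes about $\sqrt\kappa$ matrix-vector products at condition number $\kappa$. A global search over $M$ trial values therefore appears to cost $M\sqrt\kappa$. We show that when the data come from the model, the two costs add. We construct a randomized majorant of the entire objective whose evaluation needs no large solve or determinant, and we use it in an inner-outer iteration with logarithmically many outer steps. For every finite family of models and every starting point, $\widetilde O(M+\sqrt\kappa)$ products suffice to recover the data covariance with the error guarantee of exact maximum likelihood, up to logarithmic factors. If the covariances statistically close to the true one are also spectrally comparable to it, the same cost yields the global optimum of the marginal posterior to any fixed additive accuracy. We prove that this cost is optimal up to logarithmic factors, and that arbitrary data require $\widetilde\Omega(M\sqrt\kappa)$ products.

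**Keywords.** hierarchical Bayesian inverse problems, hyperparameter estimation, majorization-minimization, sketching, matrix-vector complexity

**MSC codes.** 65F22, 62C12, 68Q17, 68W20

## 1. Introduction

A linear Bayesian inverse problem seeks an unknown $x$ from data $b\in\mathbb R^m$, where
$$b=A(\theta)x+e,\qquad x\sim\mathcal N(\mu_x,Q_x(\theta)),\qquad e\sim\mathcal N(0,Q_e(\theta)).$$
The hyperparameters $\theta$ are also unknown. Buser, Chung, Díaz, and Saibaba [3] distinguish two cases, and our results cover both.

**Case I: unknown distributions.** The map $A$ is fixed, and $\theta$ contains quantities such as variances and correlation lengths.

**Case II: unknown forward model.** The map $A$ depends nonlinearly on $\theta$, for example through image motion or a flow field.

Integrating out $x$ gives $b\sim\mathcal N(\mu(\theta),\Psi(\theta))$, with
$$\mu(\theta)=A(\theta)\mu_x,\qquad \Psi(\theta)=A(\theta)Q_x(\theta)A(\theta)^\top+Q_e(\theta).$$
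The marginal maximum a posteriori (MMAP) estimate minimizes a nonconvex function involving $\log\det\Psi(\theta)$ and a quadratic form in $\Psi(\theta)^{-1}$. A product with $\Psi(\theta)$ takes one forward and one adjoint simulation, so these products are the natural unit of cost.

The M³C method of [3] majorizes the log-determinant by a trace. The solves needed to estimate this trace are performed at the current iterate and reused at all trial values. However, the data misfit still needs a new solve at each trial value. Moreover, the convergence theorem concerns stationary points, and its sample sizes exceed $m$ for tolerances below one.

We ask whether *all* solves can be confined to a few outer iterates while still finding the *global* optimum. For a single solve, the $\sqrt\kappa$ dependence on the condition number is unavoidable [7]. The question is whether a search must pay this price at every value it tries.

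**Our Approach and Contributions.** We consider $M$ candidate values of $\theta$, with no assumed relation between their models. The notation $\widetilde O$ hides powers of the logarithmic quantity $L$ in (3.7).

1. We construct a randomized majorant of the log-determinant and the misfit together. It is accurate on a statistical neighborhood of the current iterate. The number of products needed to evaluate it depends on $\kappa$ only logarithmically (Sections 3.1 and 4.1).
2. For every family, and data drawn from any of its members, our method estimates the data covariance to polylogarithmic statistical error with $\widetilde O(M+\sqrt\kappa)$ products (Theorem 4.5). No convexity, smoothness, identifiability, or initialization condition is needed.
3. Suppose that the covariances within this error of the truth are comparable to it within a factor $\Lambda$. One more iteration then finds the global MMAP estimate to accuracy $\varepsilon$, using $\widetilde O(\mathrm{poly}(\Lambda)\,\varepsilon^{-2}(M+\sqrt\kappa))$ products (Theorem 4.7).
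4. We prove matching lower bounds in $M$ and $\kappa$, up to logarithmic factors. For arbitrary data, we prove that the two costs multiply (Theorem 5.2).

These are complexity results in exact arithmetic. We have not optimized the powers of the logarithms, and we report no experiments.

**Related work.** Sample average approximation of the objective is developed in [5], with uniform error bounds in [3, 17]. It runs a Krylov method at every trial value. Symmetrized trace estimators for the score are studied in [18], and auxiliary vectors with covariance $\Psi^{-1}$ remove determinants from the sampler of [8]. Both still solve systems as $\theta$ changes. Work can be shared between values of $\theta$ through warm starts [14], regression across related systems [10], or low-rank approximation [16]. For shifts of one fixed matrix, a single Krylov space serves all shifts [9]. We know of no earlier additive bound for general families.

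Several of our tools have precedents. Closest to our majorant is the work of Swartworth and Woodruff [19], who recover the eigenvalues of a symmetric matrix from a Gaussian sketch after subtracting a trace shift. Their error is proportional to the Frobenius norm. We need a log-determinant and an inverse quadratic form to *additive* accuracy when some eigenvalues are arbitrarily large, and we must detect when the sketch is unreliable. Estimating traces of powers by products of sketch entries appears in [13], and Lemma 4.2 is a simple form of projection-cost preservation [6]. Geometrically decreasing regularization is familiar from recursive preconditioning [11, 12]. Lemma 2.3 is the classical affinity argument for likelihood estimators [1]. Our lower bounds use the hidden Wishart method of [2].

## 2. Background

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. An unmarked norm is Euclidean or spectral, and $\|v\|_S^2=v^\top Sv$.

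### 2.1. Hierarchical Bayesian Inverse Problems

**Assumption 2.1 (Candidates).** The set $\Theta$ has $M\ge2$ elements, and $\alpha I\preceq\Psi(\theta)\preceq\beta I$ for all $\theta\in\Theta$, with known $0<\alpha\le\beta$. We write $\kappa=\beta/\alpha$.

A *query* returns either $\Psi(\theta)v$ or $\mu(\theta)$, for a chosen $\theta$ and $v$. Given a hyperprior with weights $\pi(\theta)\ge\pi_{\min}>0$, the MMAP objective is
$$\mathcal F(\theta)=f(\theta)-\log\pi(\theta),\qquad f(\theta)=\tfrac12\log\det\Psi(\theta)+\tfrac12\|b-\mu(\theta)\|^2_{\Psi(\theta)^{-1}}.\tag{2.1}$$

**Assumption 2.2 (Data).** For some unknown $\theta^\circ\in\Theta$, we have $b\sim\mathcal N(\mu^\circ,\Psi^\circ)$, where $\mu^\circ=\mu(\theta^\circ)$ and $\Psi^\circ=\Psi(\theta^\circ)$.

Probabilities refer to $b$ and to the randomness of the algorithm. Remark 4.8 addresses data that only approximately follow a member of $\Theta$.

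### 2.2. Excess Risk and Statistical Error

The *excess risk* of $\theta$ is $\mathcal F(\theta)-\min\mathcal F$. For Gaussians $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$, put $S=\Sigma+\Sigma'$ and define
$$d(\Sigma,\Sigma')=\|S^{-1/2}(\Sigma-\Sigma')S^{-1/2}\|_F,\qquad \bar d^{\,2}=d(\Sigma,\Sigma')^2+\|\mu-\mu'\|^2_{S^{-1}}.$$
These quantities are invariant under invertible linear changes of coordinates. For scale, $d(\Sigma,(1+s)\Sigma)^2\approx ms^2/4$ when $s$ is small. We will often use that $S\preceq\lambda S'$ implies
$$\|S'^{-1/2}\Delta S'^{-1/2}\|_F\le\lambda\|S^{-1/2}\Delta S^{-1/2}\|_F,\qquad \|v\|^2_{S'^{-1}}\le\lambda\|v\|^2_{S^{-1}}.\tag{2.2}$$

**Lemma 2.3 (Likelihood comparison).** *If $p,p'$ are the two Gaussian densities above and $b\sim p$, then*
$$\mathbb P\big(p'(b)\ge e^{-s}p(b)\big)\le\exp(s/2-\bar d^{\,2}/4).$$

*Proof.* Markov's inequality bounds the probability by $e^{s/2}\int\sqrt{pp'}$. If $t_i$ are the eigenvalues of $S^{-1/2}(\Sigma-\Sigma')S^{-1/2}$, then
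$$\int\sqrt{pp'}=\prod_i(1-t_i^2)^{1/4}\exp\big(-\tfrac14\|\mu-\mu'\|_{S^{-1}}^2\big)\le e^{-\bar d^{\,2}/4}.\qquad\square$$

By a union bound, the exact minimizer of $f$ has $d^2\le4\log(M/\delta)$ with probability $1-\delta$. This is our statistical benchmark.

We also use Gaussian concentration [4]. If $w$ is a centered Gaussian vector with covariance at most $\sigma^2\Gamma^2$, with $\Gamma$ symmetric, then
$$\mathbb P\big(\|w\|>\sigma(\|\Gamma\|_F+\sqrt{2u}\,\|\Gamma\|)\big)\le e^{-u}.\tag{2.3}$$

## 3. Majorization-Minimization without Inner Solves

### 3.1. The Majorant

Fix a matrix $K\succeq0$, a vector $\tilde b$, and an *anchor* $a\in\Theta$. Let $\tilde f$ be the function $f$ in (2.1), with $b$ replaced by $\tilde b$ and $\Psi(\theta)$ by $\Psi(\theta)+K$. Put $V=\Psi(a)+K$ and $\Delta=\Psi(\theta)-\Psi(a)$, and define
$$\begin{aligned}E&=V^{-1/2}\Delta V^{-1/2},& r&=V^{-1/2}(\tilde b-\mu(a)),\\ \nu&=V^{-1/2}(\mu(\theta)-\mu(a)),& y&=(I+E)^{-1}(Er+\nu).\end{aligned}\tag{3.1}$$
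Since $r-\nu=(I+E)(r-y)$, expanding the misfit gives
$$2\big(\tilde f(\theta)-\tilde f(a)\big)=\Phi-r^\top(Er+2\nu),\qquad \Phi=\log\det(I+E)+y^\top(I+E)y.\tag{3.2}$$

Let $Y\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/N)$ entries. At the anchor, precompute $Z=V^{-1/2}Y$ and $\rho=V^{-1}(\tilde b-\mu(a))$, together with their products with $\Psi(a)$. For any $\theta$, only $N+2$ queries are then needed to form
$$\begin{aligned}B&=Z^\top\Delta Z=Y^\top EY,\\ h&=Z^\top\big(\Delta\rho+\mu(\theta)-\mu(a)\big)=Y^\top(I+E)y,\\ r^\top(Er+2\nu)&=\rho^\top\big(\Delta\rho+2\mu(\theta)-2\mu(a)\big).\end{aligned}$$

It remains to estimate $\Phi$ from $B$ and $h$. Fix an integer $R\ge2$ and set $k=R^2$. With $\lambda_1\ge\dots\ge\lambda_N$ the eigenvalues of $B$, define
$$\tau=\frac1{N-k}\sum_{i>k}\lambda_i,\qquad H=B+(1-\tau)I.$$
Apply the following three tests in order:
$$\sum_{i>k}(\lambda_i-\tau)^2\le4R^2,\qquad H\succeq\frac{I}{2R},\qquad\|H^{-1}h\|\le2R.\tag{3.3}$$
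If any test fails, set $\widehat\Phi=+\infty$. Otherwise set
$$\widehat\Phi=\log\det H+N\tau+h^\top H^{-1}h.\tag{3.4}$$
These operations involve only $N\times N$ matrices. Finally, take an odd number $\ell$ of independent copies of $Y$ and define
$$\widehat{\mathcal G}(\theta)=\tfrac12\operatorname{median}(\widehat\Phi_1,\dots,\widehat\Phi_\ell)-\tfrac12r^\top(Er+2\nu).\tag{3.5}$$

By construction, $\widehat{\mathcal G}(a)=0$. We will show that $\widehat{\mathcal G}$ majorizes $\tilde f-\tilde f(a)$ up to a small error, and that it is accurate whenever
$$I+E\succeq I/R,\qquad\sum_i\min\{\lambda_i(E)^2,1\}\le R^2,\qquad\|y\|\le R.\tag{3.6}$$
We then call $\theta$ *$R$-close* to the anchor. Condition (3.6) allows a few arbitrarily large eigenvalues. This is needed because an anchor chosen from the data can greatly underestimate the true variance in a few directions.

### 3.2. The Method

We first add enough noise to make the truth close to the initial anchor. We then reduce the noise while keeping the truth close to each new anchor. For a starting point $\theta_0$ and $\delta\in(0,1)$, choose
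$$\begin{gathered}\gamma=\sqrt m\,\beta+\max_\theta\|\mu(\theta)-\mu(\theta_0)\|^2,\qquad T=2\lceil4\log(\gamma/\alpha)\rceil+2,\\ L\ge T\log M+\log(8T/\delta).\end{gathered}\tag{3.7}$$
A majorant with parameters $(R,\varepsilon)$ uses the least odd $\ell\ge4L$ and an even $N$ of order $CR^C\varepsilon^{-2}$, as in Theorem 4.3.

**Algorithm 3.1 (Solve-free MM).**

1. Set $K_0=\gamma I$.
2. For $t=0,\dots,T-1$:
   - Draw $g_t\sim\mathcal N(0,I)$ and set $b_t=b+K_t^{1/2}g_t$.
   - *Majorization.* With fresh sketches, build $\widehat{\mathcal G}_t$ from $(K,\tilde b,a)=(K_t,b_t,\theta_t)$, using $R=\lceil C\sqrt L\rceil$ and $\varepsilon=1$.
   - *Minimization.* Choose any $\theta_{t+1}$ with $\widehat{\mathcal G}_t(\theta_{t+1})\le\min\widehat{\mathcal G}_t+L$.
   - Set $K_{t+1}=\tfrac12(K_t+\Psi(\theta_{t+1}))$.
3. *Optional refinement.* Given $\Lambda\ge1$ and $\varepsilon\in(0,1]$, build $\widehat{\mathcal G}$ from $(0,b,\theta_T)$ with $R=\lceil C\Lambda^5L\rceil$. Return a minimizer $\widehat\theta$ of $\widehat{\mathcal G}-\log\pi$.

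### 3.3. Computational Considerations

The spectrum of $K_t$ lies between $2^{-t}\gamma+(1-2^{-t})\alpha$ and $2^{-t}\gamma+(1-2^{-t})\beta$. Thus $K_t$ and every anchor matrix $V$ have known spectral intervals with endpoint ratio at most $\kappa$. A product with either takes at most $T+1$ queries.

On such an interval, Chebyshev truncation approximates $x^{\pm1/2}$ and $x^{-1}$ to relative accuracy $\zeta$ with degree $O(\sqrt\kappa\log(\kappa/\zeta))$ [20, Theorem 8.2]. An outer iteration that scans all of $\Theta$ therefore uses
$$O\big(\ell N\,(M+T\sqrt\kappa\log(\kappa/\zeta))\big)\tag{3.8}$$
queries.

Section 4 treats the matrix functions as exact and uses failure probability at most $3\delta/4$. The polynomial approximations are accounted for as follows.

1. **Gaussian vectors.** Conditionally on the past, each approximate probe or noise vector is within total variation distance $C\zeta\sqrt m$ of its exact law. For small $\zeta$, all of them can be coupled to exact vectors except with probability $\delta/8$.
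2. **The vector $\rho$.** The computed $\rho$ is exact for data differing from $\tilde b$ by at most $\zeta\|\tilde b-\mu(a)\|$. By Markov's inequality, $\|\tilde b-\mu(\theta)\|^2\le C\gamma mT/\delta$ for all iterations and all $\theta$, except with probability $\delta/8$. For small $\zeta$, the perturbation then changes each $\tilde f(\theta)$ by at most $\varepsilon/4$ and each $y$ by at most $1$. The analysis allows for both changes, since it uses $\varepsilon$ where Corollary 4.4 gives $\varepsilon/2$, and the constant in $R$ can be enlarged.

Since $m\le(\gamma/\alpha)^2$ and $\kappa\le\gamma/\alpha$, it suffices to take $\zeta=c\,(\varepsilon\delta\alpha/(\gamma LN))^C$. Then $\log(\kappa/\zeta)=O(L+\log N)$.

## 4. Analysis

### 4.1. Analysis of the Majorant

For an $m\times m$ matrix $A$, define the centered sketch
$$\mathcal S(A)=Y^\top AY-\frac{\operatorname{tr}A}{N}I.$$
This linear map approximately preserves both products and the Frobenius inner product, with errors independent of $m$.

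**Lemma 4.1 (Moments).** *Let $A,A'$ be symmetric with Frobenius norm at most one, and let $v,v'$ be unit vectors. Each of the following has mean squared Frobenius norm at most $C/N$:*
$$\begin{gathered}v^\top(YY^\top-I)v',\qquad\operatorname{tr}\mathcal S(A),\qquad\langle\mathcal S(A),\mathcal S(A')\rangle-\langle A,A'\rangle,\\ \mathcal S(A)Y^\top v-Y^\top Av,\qquad\mathcal S(A)\mathcal S(A')-\mathcal S(AA').\end{gathered}$$

*Proof.* Write $Y=N^{-1/2}[z_1,\dots,z_N]$ and $a_{ij}=z_i^\top Az_j-\delta_{ij}\operatorname{tr}A$, so that $\mathcal S(A)_{ij}=a_{ij}/N$. Define $a'_{ij}$ likewise. Diagonalizing $A$ shows that $\mathbb E a_{ij}^4\le C$.

The first two quantities are averages of $N$ independent centered variables of bounded variance.

For the third, $N^{-2}\sum_{ij}a_{ij}a'_{ij}$ has mean $(1+1/N)\langle A,A'\rangle$. Terms with disjoint index sets are independent, so only $O(N^3)$ covariances contribute to its variance.

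Entry $i$ of the fourth quantity and entry $(i,j)$ of the fifth are
$$N^{-3/2}\sum_n(a_{in}z_n^\top v-z_i^\top Av),\qquad N^{-2}\sum_n(a_{in}a'_{nj}-z_i^\top AA'z_j)+\frac{\delta_{ij}}N\operatorname{tr}(AA').$$
Condition on $z_i$ in the first sum and on $z_i,z_j$ in the second. All but at most two summands are then independent and centered, so each sum has second moment $O(N)$. Adding over the entries completes the proof. $\square$

Let $\operatorname{tail}(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $k$.

**Lemma 4.2 (Tails).** *If $A$ has $m$ columns and $N\ge Ck^2$, then $\operatorname{tail}(AY)^2\ge\operatorname{tail}(A)^2/2$ with probability at least $0.95$.*

*Proof.* We may assume $\operatorname{tail}(A)>0$. Let $U$ contain the top $k$ right singular vectors of $A$, and put $A_2=A(I-UU^\top)$ and $\Upsilon=YY^\top-I$. For an orthogonal projector $\Pi$ of rank at most $k$, let $s=\|(I-\Pi)A\|_F\ge\|A_2\|_F$. Expanding $A=AUU^\top+A_2$ bounds $\big|\|(I-\Pi)AY\|_F^2-s^2\big|$ by
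$$s^2\|U^\top\Upsilon U\|_F+2s\|U^\top\Upsilon A_2^\top\|_F+|\operatorname{tr}(A_2\Upsilon A_2^\top)|+\sqrt k\,\|A_2\Upsilon A_2^\top\|_F.$$
The four random factors do not depend on $\Pi$. By the first two bounds of Lemma 4.1 and Markov's inequality, this expression is at most $Cks^2/\sqrt N\le s^2/2$ for every $\Pi$, with probability $0.95$. Now minimize over $\Pi$. $\square$

**Theorem 4.3 (Accuracy of the sketch).** *Fix a symmetric $E$ with $I+E\succ0$, a vector $y$, and $\varepsilon\in(0,1]$. If $N\ge CR^C\varepsilon^{-2}$ is even, then with probability at least $0.9$ both of the following hold:*

1. *If $\widehat\Phi$ is finite, then $|\widehat\Phi-\Phi|\le\varepsilon$.*
2. *If (3.6) holds, then $\widehat\Phi$ is finite.*

The sketch size does not depend on $m$, $\|E\|$, or $\operatorname{tr}E$. Part 1 places no restriction on $(E,y)$, so a distant candidate cannot appear good through sketching error.

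*Proof.* **Many large eigenvalues.** Suppose $\sum_i\min\{\lambda_i(E)^2,1\}>81R^2$. Then $\operatorname{tail}(E)^2\ge80R^2$. Split $Y=[Y',Y'']$ into equal halves. Applying Lemma 4.2 on the right with $\sqrt2Y''$, and then on the left with $\sqrt2Y'$, gives
$$\operatorname{tail}(Y'^\top EY'')^2\ge\operatorname{tail}(E)^2/16\ge5R^2$$
with probability $0.9$. The matrix $Y'^\top EY''$ is a block of $B-\tau I$, so the first test fails. Both assertions hold in this case.

**Setup for the remaining case.** Write $E=E_1+E_2$, where $E_1=U\Xi U^\top$ is the spectral part with eigenvalues greater than one. Then $E_1$ has rank $k_1\le81R^2$, $\|E_2\|_F\le9R$, and $E_2U=0$. Put
$$X=\mathcal S(E_2),\qquad\tau_0=\operatorname{tr}(E_2)/N,\qquad Y_1=U^\top Y,$$
$$H_0=B+(1-\tau_0)I=I+X+Y^\top E_1Y.$$

We write $\mathrm{poly}$ for any bound of the form $CR^C$, and $\eta$ for any bound of the form $\mathrm{poly}/\sqrt N$. Lemma 4.1 will be applied to a fixed number of quantities determined by $(E,y)$, including sums over the columns of $U$ and two integrals. By Markov's inequality, all the resulting $O(\eta)$ estimates hold together with probability $0.9$, and we work on this event. In particular,
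$$|\operatorname{tr}X|\le\eta,\qquad\|X\|_F^2\le\|E_2\|_F^2+\eta,\qquad\|Y_1Y_1^\top-I\|_F\le\eta,\qquad\|XY_1^\top\|_F\le\eta.\tag{4.1}$$
The choice of $N$ makes each occurrence of $\eta$ at most $c\varepsilon/R$.

**The shift.** Let $k'=\max\{k,k_1\}$. The matrix $B-\tau_0I$ is $X$ plus a positive semidefinite matrix of rank at most $k'$. Interlacing gives
$$\lambda_i(X)\le\lambda_i-\tau_0\le\lambda_{i-k'}(X)\qquad(i>k').\tag{4.2}$$
Under (3.6) we have $k'=k$ and $\|E_2\|_F\le R$. Hence
$$\sum_{i>k}(\lambda_i-\tau)^2\le\sum_{i>k}(\lambda_i-\tau_0)^2\le2\|X\|_F^2\le4R^2,$$
and the first test passes. From now on we may assume that it passes.

Summing (4.2) gives $|\sum_{i>k'}(\lambda_i-\tau_0)|\le|\operatorname{tr}X|+\sqrt{k'}\|X\|_F$. The definition of $\tau$ and the first test give $|\sum_{i>k'}(\lambda_i-\tau)|\le2R\sqrt{k'}$. Subtracting the two sums yields
$$|\tau-\tau_0|\le\mathrm{poly}/N.\tag{4.3}$$

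**Removing the large eigenvalues.** Define
$$J=Y^\top-Y_1^\top(Y_1Y_1^\top)^{-1}U^\top(YY^\top-I),$$
with $J=Y^\top$ if $k_1=0$. Then $U^\top YJ=U^\top$, so $E_1YJ=E_1$ exactly. Consequently,
$$HJ-Y^\top(I+E)=(I+X)(J-Y^\top)+(XY^\top-Y^\top E_2)-(\tau-\tau_0)J.$$
The right side does not contain $E_1$. Let $u$ be a unit eigenvector for $\lambda_{\min}(E)$. For $v\in\{y,u\}$, Lemma 4.1 and (4.3) give
$$\|Jv-Y^\top v\|\le\eta\|v\|,\qquad\|Jv\|=(1+O(\eta))\|v\|,\qquad\|HJv-Y^\top(I+E)v\|\le\eta\|v\|.\tag{4.4}$$

**Positivity.** If $1+\lambda_{\min}(E)<1/(4R)$, then (4.4) with $v=u$ shows that the second test fails. Condition (3.6) also fails, so there is nothing more to prove.

Otherwise put $\omega=\max\{1/2,-\lambda_{\min}(E)\}$ and $P=(\omega I+E_2)^{1/2}-\sqrt\omega I$. Then $\|P\|_F\le\sqrt2\|E_2\|_F$ and $E_2=2\sqrt\omega P+P^2$. Lemma 4.1 gives
$$\omega I+X=(\sqrt\omega I+\mathcal S(P))^2+\mathcal S(P^2)-\mathcal S(P)^2\succeq-\eta I.$$
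Thus $I+X$, $H_0$, and $H$ are all at least $(1-\omega-\eta)I\succeq I/(8R)$. Under (3.6), $1-\omega\ge1/R$, so the second test passes.

**The quadratic term.** By (4.4), $\|H^{-1}h-Jy\|\le\eta\|y\|$, and therefore $\|H^{-1}h\|=(1+O(\eta))\|y\|$. The third test passes under (3.6), which proves part 2. Whenever that test passes, $\|y\|\le4R$. Using (4.4), the identity $E_1YJ=E_1$, and Lemma 4.1, we obtain
$$\begin{aligned}h^\top H^{-1}h&=h^\top Jy+(H^{-1}h)^\top(h-HJy)\\&=y^\top E_1y+y^\top(I+E_2)YJy+O(\eta)\\&=y^\top(I+E)y+O(\eta).\end{aligned}\tag{4.5}$$

**The log-determinant.** By (4.1), $Y_1(I+X)^{-1}Y_1^\top=I+O(\eta)$. The matrix $I+\Xi^{1/2}Y_1(I+X)^{-1}Y_1^\top\Xi^{1/2}$ therefore lies between $(1-\eta)(I+\Xi)$ and $(1+\eta)(I+\Xi)$. Since its order is $k_1$, the matrix determinant lemma gives
$$\log\det H_0=\log\det(I+X)+\log\det(I+\Xi)+O(\eta).\tag{4.6}$$

For $s\in[0,1]$, let $\Gamma_s=E_2(I+sE_2)^{-1}$. Then $\|\Gamma_s\|_F\le\mathrm{poly}$ and $\|(I+sX)^{-1}\|\le8R$. Linearity of $\mathcal S$ gives
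$$(I+sX)\mathcal S(\Gamma_s)-X=s\big[\mathcal S(E_2)\mathcal S(\Gamma_s)-\mathcal S(E_2\Gamma_s)\big].$$
Applying the fifth and then the third bound of Lemma 4.1, integrated over $s$, we find
$$\begin{aligned}\operatorname{tr}X-\log\det(I+X)&=\int_0^1s\,\langle X,(I+sX)^{-1}X\rangle\,ds\\&=\int_0^1s\,\langle E_2,\Gamma_s\rangle\,ds+O(\eta)\\&=\operatorname{tr}E_2-\log\det(I+E_2)+O(\eta).\end{aligned}$$
Together with (4.1) and (4.6), this shows that $\log\det H_0+N\tau_0=\log\det(I+E)+O(\eta)$.

It remains to replace $\tau_0$ by $\tau$. The function $\varphi(\sigma)=\log\det(H_0-\sigma I)+N\sigma$ satisfies
$$\varphi'(0)=\operatorname{tr}X-\operatorname{tr}\big(X^2(I+X)^{-1}\big)+\operatorname{tr}\big((I+X)^{-1}-H_0^{-1}\big).$$
The last matrix has rank at most $k_1$ and norm at most $8R$, so $|\varphi'(0)|\le\mathrm{poly}$. Also $|\varphi''|\le64R^2N$ between $0$ and $\tau-\tau_0$. By (4.3), the replacement changes the value by at most $\mathrm{poly}/N$. Adding (4.5) proves part 1. $\square$

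**Corollary 4.4 (Majorization).** *Fix $(K,\tilde b,a)$. With probability at least $1-Me^{-L}$,*
$$\widehat{\mathcal G}(\theta)\ge\tilde f(\theta)-\tilde f(a)-\varepsilon/2\quad\text{for all }\theta\in\Theta,$$
$$\widehat{\mathcal G}(\theta)\le\tilde f(\theta)-\tilde f(a)+\varepsilon/2\quad\text{for all $R$-close }\theta.$$

*Proof.* For each $\theta$, Hoeffding's inequality shows that a majority of the copies satisfy Theorem 4.3, except with probability $e^{-0.32\ell}\le e^{-L}$. Both one-sided bounds pass to the median. Apply (3.2) and a union bound. $\square$

Each iteration uses fresh sketches, so the corollary applies conditionally on its anchor and data. By (3.7), it holds for all $T+1$ majorants except with probability $\delta/8$.

### 4.2. Convergence Analysis of the Method

#### 4.2.1. General Case

**Theorem 4.5 (Additive cost for every family).** *Let Assumptions 2.1 and 2.2 hold, and put $D=1000\,TL$. From any $\theta_0$, steps 1 and 2 of Algorithm 3.1 use at most $CL^C(M+\sqrt\kappa)$ queries. With probability at least $1-\delta$,*
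$$d(\Psi(\theta_t),\Psi^\circ)^2\le D\qquad\text{for all }T/2\le t\le T.$$

With the least admissible $L$, we have $D=O(T^2\log(M/\delta))$. This is within the logarithmic factor $T^2$ of the benchmark for exact maximum likelihood. The theorem allows arbitrary multimodality and arbitrary changes of eigenvectors between candidates.

*Proof.* The cost follows from (3.8). Write $f_t$ for the function $\tilde f$ at iteration $t$. Write $\bar d_t(\theta)$ for the discrepancy $\bar d$ between $\mathcal N(\mu(\theta),\Psi(\theta)+K_t)$ and $\mathcal N(\mu^\circ,\Psi^\circ+K_t)$. We first show that, for every $t<T$,
$$\theta^\circ\text{ is $R$-close to the anchor }\theta_t,\qquad\bar d_t(\theta_{t+1})^2\le10L.\tag{4.7}$$

Since $K_t\succeq\Psi(\theta_t)/2$, the anchor matrix satisfies $V\preceq3K_t$. Hence every candidate has $I+E\succeq I/3$ at every iteration. Put $\Gamma=E(I+E)^{-1}$. Then
$$\|\Gamma\|\le2,\qquad\|\Gamma\|_F^2\le9\sum_i\min\{\lambda_i(E)^2,1\},\qquad y=\Gamma r+(I+E)^{-1}\nu.\tag{4.8}$$

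**Initialization.** For $t=0$ and $\theta=\theta^\circ$, the choice of $\gamma$ gives $\|E\|_F\le1$ and $\|\nu\|\le1$. Also $y=\Gamma(r-\nu)+\nu$, where $r-\nu\sim\mathcal N(0,I+E)$. By (2.3), $\|y\|\le C\sqrt L$ except with probability $e^{-L}\le\delta/8$.

**A fixed sequence of anchors.** The anchors depend on $b$, so we take a union bound over their possible values. Fix $t<T$ and a deterministic sequence $\theta_1,\dots,\theta_{t+1}$, and write $a=\theta_{t+1}$. Define $K_s$ and $b_s$ from this sequence as in the algorithm, adding an unused $g_T$ if needed. Then $b_t\sim\mathcal N(\mu^\circ,\Psi^\circ+K_t)$. Consider the event
$$\mathcal E=\{f_t(a)\le f_t(\theta^\circ)+3L\}.$$
If $\bar d_t(a)^2>10L$, Lemma 2.3 gives $\mathbb P(\mathcal E)\le e^{-L}$.

Suppose instead that $\bar d_t(a)^2\le10L$. Since $K_{t+1}\succeq K_t/2$, inequality (2.2) gives $\bar d_{t+1}(a)^2\le40L$. Let $V,E,r,\nu,y$ now refer to iteration $t+1$, with anchor $a$ and candidate $\theta^\circ$. The last bound reads
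$$\sum_i\Big(\frac{\lambda_i(E)}{2+\lambda_i(E)}\Big)^2+\nu^\top(2I+E)^{-1}\nu\le40L.$$
It follows that $\sum_i\min\{\lambda_i(E)^2,1\}\le360L$ and $\|(I+E)^{-1}\nu\|^2\le480L$. By (4.8), also $\|\Gamma\|_F\le C\sqrt L$. To control $y$, split
$$\Gamma r=\Gamma V^{-1/2}(b_{t+1}-b_t)+\Gamma V^{-1/2}(b_t-\mu(a)).$$

The vector $b_{t+1}-b_t$ is centered Gaussian with covariance $K_{t+1}+K_t\preceq3V$. By (2.3), the first term has norm at most $C\sqrt L$, except with probability $e^{-L}$.

For the second term, we change measure. If $b_t$ had law $\mathcal N(\mu(a),\Psi(a)+K_t)$, whose covariance is at most $2V$, this term would exceed $C\sqrt L$ in norm with probability at most $e^{-4L}$. On $\mathcal E$, the true density of $b_t$ is at most $e^{3L}$ times the density of this law. So the probability that $\mathcal E$ occurs and the term exceeds $C\sqrt L$ is at most $e^{-L}$.

Thus, except with probability $2e^{-L}$, the event $\mathcal E$ implies both that $\bar d_t(a)^2\le10L$ and that $\theta^\circ$ is $R$-close at iteration $t+1$. There are at most $TM^T$ choices of $t$ and the sequence. By (3.7), the implication holds for all of them except with probability $\delta/4$.

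**Induction.** If $\theta^\circ$ is $R$-close at iteration $t$, then Corollary 4.4 and the choice of $\theta_{t+1}$ give
$$f_t(\theta_{t+1})\le f_t(\theta^\circ)+L+2\le f_t(\theta^\circ)+3L.$$
Hence $\mathcal E$ occurs for the sequence actually generated. This proves (4.7).

**Removing the added noise.** Fix $t<T$ and let $S_t=\Psi(\theta_{t+1})+\Psi^\circ+2K_t$. By (4.7), at most $250L$ eigenvalues of $S_t^{-1/2}(\Psi(\theta_{t+1})-\Psi^\circ)S_t^{-1/2}$ exceed $1/5$. On a subspace of codimension at most $250L$, we therefore have the inequalities of quadratic forms
$$\Psi(\theta_{t+1})+K_t\le\tfrac32(\Psi^\circ+K_t),\qquad\text{and so}\qquad K_{t+1}\le\tfrac34(\Psi^\circ+K_t).$$
Let $\mathcal V$ be the intersection of these subspaces. It has codimension at most $250TL$, and on $\mathcal V$ induction gives $K_t\le3\Psi^\circ+(3/4)^t\gamma I$.

Now let $T/2\le t\le T$ and $S=\Psi(\theta_t)+\Psi^\circ$. The choice of $T$ ensures $(3/4)^{t-1}\gamma\le\alpha$, so $S_{t-1}\le9S$ on $\mathcal V$. If $\Pi$ is the orthogonal projector onto $S^{1/2}\mathcal V$, this says $\|S_{t-1}^{1/2}S^{-1/2}\Pi\|^2\le9$.

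Put $Q=S^{-1/2}(\Psi(\theta_t)-\Psi^\circ)S^{-1/2}$. Then (4.7) gives $\|\Pi Q\Pi\|_F^2\le810L$. Since $\|Q\|\le1$,
$$\|Q\|_F^2\le\|\Pi Q\Pi\|_F^2+2\operatorname{codim}\mathcal V\le810L+500TL\le D.\qquad\square$$

#### 4.2.2. The Global MMAP Estimate

To resolve $\mathcal F$ to accuracy $\varepsilon$, we add a condition on the candidates that are statistically close to the truth.

**Assumption 4.6 (Local comparability).** For a given $\Lambda\ge1$, every $\theta$ with $d(\Psi(\theta),\Psi^\circ)^2\le D$ satisfies $\Lambda^{-1}\Psi^\circ\preceq\Psi(\theta)\preceq\Lambda\Psi^\circ$.

This holds with $\Lambda=3$ whenever changes in $\theta$ affect sufficiently many directions. Indeed, let $Q$ be the matrix whose Frobenius norm defines $d(\Psi(\theta),\Psi^\circ)$. If $\|Q\|_F^2\ge4D\|Q\|^2$, then $d^2\le D$ forces $\|Q\|\le1/2$, which gives $\Lambda=3$. Only polylogarithmic stable rank is required.

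The assumption also holds in Case I with white noise and a Matérn prior of fixed smoothness, when the variances and length scale range over fixed compact subintervals of $(0,\infty)$. The ratios of the spectral densities are then bounded, so $\Lambda$ is independent of $A$ and of the discretization.

**Theorem 4.7 (Global optimization).** *Let Assumptions 2.1, 2.2, and 4.6 hold, and suppose also that $L\ge\log(M/(\varepsilon\pi_{\min}))$. Algorithm 3.1 with refinement uses at most*
$$C(\Lambda L)^C\varepsilon^{-2}\,(M+\sqrt\kappa)$$
*queries. With probability at least $1-\delta$,*
$$\mathcal F(\widehat\theta)\le\min_{\theta\in\Theta}\mathcal F(\theta)+2\varepsilon.$$
*On the same event, the distribution proportional to $\pi e^{-\widehat{\mathcal G}}$ is within total variation distance $3\varepsilon$ of the marginal posterior.*

*Proof.* Work on the event of Theorem 4.5. Put $a=\theta_T$, $V=\Psi(a)$, and $\Theta_L=\{\theta:\mathcal F(\theta)\le\min\mathcal F+L\}$. We show that every member of $\Theta_L$ is $R$-close to $a$.

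**The anchor.** Assumption 4.6 applies to all $\theta_t$ with $t\ge T/2$. Unrolling the last $T/2$ updates gives
$$K_{T-1}\preceq2^{-T/2}\gamma I+\Lambda\Psi^\circ\preceq2\Lambda\Psi^\circ.$$
Hence $S_{T-1}\preceq6\Lambda^2V$. By (4.7) and (2.2),
$$\|V^{-1/2}(\Psi^\circ-V)V^{-1/2}\|_F\le C\Lambda^2\sqrt L,\qquad\|\mu^\circ-\mu(a)\|_{V^{-1}}\le C\Lambda\sqrt L.\tag{4.9}$$

**The competitive candidates.** Each $\theta\in\Theta_L$ has $f(\theta)\le f(\theta^\circ)+2L$. By Lemma 2.3, all these candidates are within $\bar d^{\,2}\le10L$ of the truth, except with probability $Me^{-L}\le\delta/8$. Assumption 4.6 then gives $\Psi(\theta)\succeq\Lambda^{-2}V$ and $\Psi(\theta)+\Psi^\circ\preceq2\Lambda^2V$. With (2.2), (4.9), and the triangle inequality, we obtain
$$I+E\succeq\Lambda^{-2}I,\qquad\|E\|_F\le C\Lambda^2\sqrt L,\qquad\|\nu\|\le C\Lambda\sqrt L.$$

For each fixed pair $(a,\theta)$ with $\Psi^\circ\preceq\Lambda\Psi(a)$, the vector $EV^{-1/2}(b-\mu^\circ)$ has covariance at most $\Lambda E^2$. Apply (2.3) with $u=L$ to all such pairs, at a cost in probability of $M^2e^{-L}\le\delta/8$. Together with (4.9), this gives $\|Er\|\le C\Lambda^3L$. Thus $\|y\|\le C\Lambda^5L$, and (3.6) holds.

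**Conclusion.** By Corollary 4.4, $\widehat{\mathcal G}\ge f-f(a)-\varepsilon$ on $\Theta$ and $\widehat{\mathcal G}\le f-f(a)+\varepsilon$ on $\Theta_L$. Since $\Theta_L$ contains the minimizer of $\mathcal F$, the excess risk is at most $2\varepsilon$.

The same inequalities show that each approximate posterior probability on $\Theta_L$ is at least $e^{-2\varepsilon}$ times the exact one. The posterior mass outside $\Theta_L$ is at most $Me^{-L}\le\varepsilon$. The total variation distance is therefore at most $1-e^{-2\varepsilon}(1-\varepsilon)\le3\varepsilon$. The cost follows from (3.8). $\square$

**Remark 4.8 (Model error and inner solvers).** Suppose $b$ has a density $q$ with $\int q^2/p^\circ\le e^\chi$, where $p^\circ$ is the density of some candidate $\theta^\circ$. By Cauchy–Schwarz, both theorems hold with failure probability at most $(\delta e^\chi)^{1/2}$. Replacing $\delta$ by $\delta^2e^{-\chi}$ restores the original confidence and increases $L$ by $\chi+\log(1/\delta)$. This covers a true parameter lying off a sufficiently fine grid.

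The proof of Theorem 4.5 only uses $\widehat{\mathcal G}_t(\theta_{t+1})\le\widehat{\mathcal G}_t(\theta^\circ)+L$. Any inner solver achieving this may replace the scan of $\Theta$, at a cost of $CL^C$ queries per evaluation.

## 5. Lower Bounds

Let $\mathcal W(n,p)$ be the law of $GG^\top$ for an $n\times p$ standard Gaussian matrix $G$. We use the following facts about $W\sim\mathcal W(n,p)$ with $p\ge n$ [15, Section 3.2]. Its density is proportional to $(\det W)^{(p-n-1)/2}e^{-\operatorname{tr}W/2}$. If $W_{11}$ is a principal block of order $j$, then its Schur complement has law $\mathcal W(n-j,p-j)$ and is independent of $(W_{11},W_{12})$. Moreover, $W_{11}^{-1/2}W_{12}$ is standard Gaussian and independent of $W_{11}$.

**Lemma 5.1 (A small shift is hard to detect).** *Let $W\sim\mathcal W(n,n+1)$ and fix $u\in\mathbb R^n$. For any adaptive randomized algorithm making $q\le cn/(1+\|u\|^4)$ products, the transcripts on $W$ and on $W+uu^\top$ are within total variation distance $0.01$.*

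*Proof.* The density of $W$ is proportional to $e^{-\operatorname{tr}W/2}$ on the positive definite cone. Thus $W+uu^\top$ has the law of $W$ conditioned on $u^\top W^{-1}u<1$, and this event has probability $e^{-\|u\|^2/2}$.

We may assume that the algorithm is deterministic, that its queries are orthonormal, and that $q\ge1$, so that $n$ is large. Run it on $W$. After $i$ queries, the Schur complement $W_i$ of the queried block has conditional law $\mathcal W(n-i,n+1-i)$, and
$$u^\top W^{-1}u=a_i+v_i^\top W_i^{-1}v_i,$$
where $a_i,v_i$ are determined by the transcript and $(a_0,v_0)=(0,u)$.

This follows by induction, as in [2]. Rotate the next query to the first coordinate and write $v_i=(s,v')$. Block elimination gives
$$a_{i+1}=a_i+s^2/\xi,\qquad v_{i+1}=v'-sg/\sqrt\xi,$$
where $\xi\sim\chi^2_{n+1-i}$, $g\sim\mathcal N(0,I_{n-i-1})$, and $W_{i+1}$ are independent.

Since $\mathbb E\,\xi^{-1}=1/(n-i-1)$, the sequence $\|v_i\|^2$ is a martingale. For $i\le n/2$, its increments have conditional variance at most $C\|v_i\|^4/n$. It follows that
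$$\mathbb E(\|v_q\|^2-\|u\|^2)^2\le Cq\|u\|^4/n,\qquad\mathbb E\,a_q\le Cq\|u\|^2/n.$$
Applying the first paragraph to $W_q$ shows that the likelihood ratio of the two transcripts is
$$\mathbf 1\{a_q<1\}\exp\Big(\frac{\|u\|^2}2-\frac{\|v_q\|^2}{2(1-a_q)}\Big).$$
For small $c$, this ratio is at least $0.995$ with probability at least $0.995$, which proves the claim. $\square$

**Theorem 5.2 (Lower bounds).** *Let $M,\kappa\ge2$ and $D\ge100$. Consider algorithms that must succeed with probability $2/3$ on every family satisfying Assumption 2.1, with zero means, a uniform hyperprior, and $m\le C(\sqrt\kappa+D)$.*

1. *Under Assumption 2.2, achieving $d(\Psi(\widehat\theta),\Psi^\circ)^2\le D$ requires $c(M+\sqrt\kappa/D^2)$ queries in the worst case. So does achieving excess risk at most one, even when Assumption 4.6 holds for this $D$ with $\Lambda=1$.*
2. *If $b$ is arbitrary, achieving excess risk at most one requires $cM\sqrt\kappa/\log^2M$ queries in the worst case. The same holds for any other fixed tolerance.*

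Since $D$ is polylogarithmic in Section 4, part 1 matches both upper bounds in $M$ and $\kappa$. Part 2 shows that the additive cost does not extend to arbitrary data.

*Proof.* In the instances for part 1, distinct covariances have $d^2>D$, and all false candidates distinct from the truth share one covariance. Thus $\Lambda=1$. By Lemma 2.3, either task identifies the true covariance with probability at least $0.66$.

**Dependence on $M$.** Take $m>9D$. Let the truth have covariance $2I$ and a uniformly random position, and let all other covariances be $I$. With $q$ queries, the success probability is at most $(q+1)/M$. Hence $q\ge cM$. With $b$ fixed and large, the same instance gives this bound in part 2.

**Dependence on $\kappa$.** Let $k=\lceil CD\rceil$ and $n=\lfloor\sqrt{\kappa/1000}\rfloor$. We may assume $n\ge Ck^2$, since otherwise the preceding bound suffices. Let $A=GG^\top\sim\mathcal W(n,n+2)$ and $\alpha=1/(100n)$. Let $\Pi$ project onto the first $k$ coordinates, and set
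$$\Psi_1=A+\alpha I,\qquad\Psi_2=\Psi_1+k\Pi.$$
Additional candidates are copies of $\Psi_1$.

We have $\mathbb E\operatorname{tr}A^{-1}=n$, and the Schur complement of $A$ onto the first $k$ coordinates has law $\mathcal W(k,k+2)$. With probability at least $0.97$, therefore, $\alpha I\preceq A\preceq8nI$ and this Schur complement has trace at most $300k^2$.

On this event Assumption 2.1 holds, and $\Psi_1\preceq2A$. The eigenvalues $\sigma_i$ of the corresponding Schur complement of $\Psi_1$ thus sum to at most $600k^2$. Convexity gives
$$d(\Psi_1,\Psi_2)^2=\sum_{i=1}^k\Big(\frac k{k+2\sigma_i}\Big)^2\ge\frac k{1201^2}>D.$$
A successful algorithm therefore distinguishes the two equally likely truths with probability at least $0.64$.

Under truth $j\in\{1,2\}$, generate $b=Gz+\sqrt\alpha\,g+(j-1)w$, with independent standard Gaussians $z,g$ and $w\sim\mathcal N(0,k\Pi)$. Reveal $g$, $w$, and $s=\|z\|$ to the algorithm. Then $x=Gz/s$ is standard Gaussian and $A=W+xx^\top$, where $W\sim\mathcal W(n,n+1)$ is independent of $x$ and of the revealed variables.

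The data amount to $\bar x=x+(j-1)e$, where $e=w/s$. With probability $0.98$, we have $\|e\|\le15k/\sqrt n\le0.01$. The two laws of $\bar x$ can then be coupled except with probability $0.01$, and $\|\bar x\|\le2\sqrt n$ except with probability $0.01$.

Given a common value of $\bar x$, the two matrices being queried are $W+\bar x\bar x^\top$ and $W+(\bar x-e)(\bar x-e)^\top$. Their difference has the form $uu^\top-u'u'^\top$, with $\|u\|^2,\|u'\|^2\le Ck$. Adding $u'u'^\top$ to the first and $uu^\top$ to the second makes them equal. Two applications of Lemma 5.1 now show that, for $q\le cn/k^2$, the total variation distance between the two experiments is at most $0.06$. The success probability is then at most $0.53$, a contradiction. This proves part 1.

**Arbitrary data.** Let $k=\lceil C\log M\rceil$ and $n=\lfloor\sqrt{\kappa/11}\rfloor$. Again we may assume $n\ge Ck^2$. Take independent $W_j\sim\mathcal W(n,n+1)$ and set $\Psi_j=W_j+I/n$. At a uniformly random position $j^*$, add $16k\,e_1e_1^\top$. Let $b=se_1$, and define
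$$\sigma_j=\frac1{e_1^\top\Psi_j^{-1}e_1}=\min_{x_1=1}x^\top\Psi_jx.$$
Clearly $\sigma_{j^*}\ge16k$.

For $j\ne j^*$, let $x$ minimize $x^\top W_jx$ among vectors with $x_1=1$ supported on the first $n-k+1$ coordinates. The Wishart facts above give
$$x^\top W_jx\sim\chi^2_{k+1},\qquad\|x\|^2-1\sim\chi^2_{n-k}/\chi^2_{k+2}.$$
Hence $\sigma_j\le8k$ except with probability $3e^{-ck}$. With probability at least $0.98$, this holds for all $j\ne j^*$, and all the matrices have norm at most $11n$. On that event,
$$f(j)-f(j^*)\ge\frac{s^2}{32k}-\frac n2\log\kappa\qquad(j\ne j^*).$$
For large $s$, the algorithm must therefore output $j^*$ with probability at least $0.65$.

Suppose it makes at most $q$ queries, and let $q_0=\lfloor cn/k^2\rfloor$. Let $\mathcal E_j$ be the event that it outputs $j$ or queries $\Psi_j$ more than $q_0$ times. When no matrix is shifted, the average of $\mathbb P(\mathcal E_j)$ over $j$ is at most $1/M+q/(Mq_0)$.

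Whether $\mathcal E_j$ occurs can be decided with $q_0$ products with $\Psi_j$, by simulating the other matrices. By Lemma 5.1, shifting $\Psi_j$ increases its probability by at most $0.01$. Thus
$$0.65\le\frac1M+\frac q{Mq_0}+0.01,$$
which gives $q\ge0.14\,Mq_0$ and proves part 2. $\square$

## 6. Conclusions

The reuse of solves proposed in [3] for the log-determinant can be extended to the entire marginal likelihood. Combined with gradual removal of added noise, this gives a global method whose linear solves all take place at logarithmically many anchors. For data from the model, estimation to polylogarithmic statistical error over $M$ arbitrary candidates has matrix-vector complexity $\widetilde\Theta(M+\sqrt\kappa)$. Under local comparability, so does global MMAP estimation. For arbitrary data, MMAP estimation requires $\widetilde\Omega(M\sqrt\kappa)$ products.

We have not determined whether the polynomial dependence on $\Lambda$ in Theorem 4.7 is necessary. The smallest sketch size for which Theorem 4.3 holds is also open, and it will largely decide whether the method is practical.
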